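\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\AP}{\mathbf{A_P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ov}{\overline}

\title{Sparse Recovery in Fusion Frames:\\ The Frame Bound Replaces the Number of Subspaces}
\author{Claude}
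\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion frame structured signal has one block in each of $N$ given subspaces and is observed through linear combinations of its blocks. Known random constructions for sparse recovery need a number of combinations that grows with $\ln N$. We show that $N$ can be replaced by the upper fusion frame bound $B$. Suppose that the subspaces have dimension at most $k$ and that any $s$ of them have frame bound at most $B_s$. Then some $\pm1$ matrix with $O(B_s\ln(2kB))$ rows has the fusion restricted isometry property, and mixed $\ell_1/\ell_2$ minimization stably recovers all $s$-sparse signals. Every matrix with this property has at least a constant times $B_s$ rows. For identical lines our bound is the classical $s\ln N$. For $s=N$ it implies the Feichtinger form of the Kadison--Singer theorem, which the proof does not use. The matrix depends on the subspaces, and we give no efficient construction of it.
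\end{abstract}

\section{Introduction}

Compressed sensing (CS) stably recovers all $s$-sparse vectors in $\R^N$ from about $s\ln(eN/s)$ linear measurements, and this order cannot be improved \cite{FR}. Both factors come from counting coordinates.

Fusion frames \cite{CK} replace the coordinates by subspaces $W_1,\dots,W_N$ of a common space. In the model of Boufounos, Kutyniok and Rauhut \cite{BKR}, a signal has one block in each subspace, few blocks are nonzero, and each measurement is a linear combination of the blocks. If the subspaces coincide, nothing is gained over CS. If they are orthogonal, one measurement determines the signal, however large $N$ is. The problem is to understand the cases in between.

Earlier answers use the angles between subspaces. Ayaz \cite{Ayaz} proved that a Bernoulli matrix with
\[
m\gtrsim(1+\|\Lambda_S\|_\infty)\ln(N)\ln(sk)
\]
rows recovers a fixed signal with support $S$, where $\Lambda$ is the incoherence matrix and $k$ is the dimension of the subspaces. Ayaz, Dirksen and Rauhut \cite{ADR} recover all $s$-sparse signals when $m\gtrsim(\ln^2s+\lambda s)(k+\ln N)$, where $\lambda$ is the largest entry of $\Lambda$. They suggest that the linear dependence on $k$ is not optimal. Bounds for related multi-sensor models also grow with $\ln N$ \cite{CA}. Thus these bounds diverge with $N$ even for orthogonal subspaces.

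We show that both counts in the CS bound can be replaced by frame bounds. Let $B$ be the upper frame bound of the whole family, and let $B_s$ be the largest upper frame bound of $s$ of its members. Then some sign matrix with
\begin{equation}\label{eq:intro}
m\approx B_s\ln(2kB)
\end{equation}
rows recovers all $s$-sparse signals stably. Here $B_s\le1+\lambda s$ and $B\le N$, and both can be much smaller. The number of subspaces, the sparsity and the ambient dimension do not otherwise enter. The underlying restricted isometry estimate therefore holds for infinite families too.

The result asserts the existence of a matrix adapted to the subspaces, whereas \cite{Ayaz,ADR} describe random matrices. This difference is unavoidable, since a Bernoulli matrix can need $\ln N$ rows even when $B=2$ (Proposition~\ref{prop:lower}). Also, $B_s$ is a maximum over supports, while the condition of \cite{Ayaz} involves only the support of the given signal. To our knowledge, \eqref{eq:intro} is new already for ordinary frames, that is, for $k=1$.

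\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $\ov U$ for the complement of $U$. The symbol $|\cdot|$ denotes cardinality, the Euclidean norm or the Frobenius norm, and $\|\cdot\|$ is the spectral norm. A subscript $S$ restricts a block vector or block row to the blocks in $S$. For weights $w_j$ we put $w(U)=\sum_{j\in U}w_j$. Shannon entropy, in natural units, is denoted by $H$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Background on Fusion Frames}

Let $W_1,\dots,W_N$ be nonzero subspaces of $\R^d$ of dimension at most $k$, with orthogonal projections $P_j$. The optimal upper fusion frame bound, for unit weights, is
\[
B=\Big\|\sum_{j=1}^NP_j\Big\|.
\]
We need no lower frame bound. Signals belong to $\cH=\{\bx=(x_j):x_j\in W_j\}$. A signal is $s$-sparse if at most $s$ blocks are nonzero, and $\|\bx\|_{2,1}=\sum_j|x_j|$.

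\subsection{Sparse recovery problem}
A matrix $A=(a_{ij})\in\R^{m\times N}$ produces the measurements $\AP\bx=(\sum_ja_{ij}x_j)_{i\in[m]}$. Let $\cS$ be a family of nonempty subsets of $[N]$. A set is \emph{admissible} if it is contained in a member of $\cS$, and a block vector is admissible if its support is. We say that $A$ is a \emph{$\delta$-isometry on $\cS$} if
\begin{equation}\label{eq:rip}
(1-\delta)|\bx|^2\le\frac1m|\AP\bx|^2\le(1+\delta)|\bx|^2\qquad\text{for all admissible }\bx\in\cH.
\end{equation}
When $\cS$ consists of all sets of size $s$, this is the fusion restricted isometry property of order $s$ from \cite{BKR}.

\subsection{Restricted frame bound and incoherence}
Define
\[
B_\cS=\max_{S\in\cS}\Big\|\sum_{j\in S}P_j\Big\|,
\]
and write $B_s$ when $\cS$ consists of the sets of size $s$. The incoherence matrix $\Lambda$ has entries $\|P_iP_j\|$ off the diagonal and zeros on it. The operator $\sum_{j\in S}P_j$ has the same norm as the block matrix $(P_iP_j)_{i,j\in S}$. Hence
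\[
1\le B_s\le1+\max_{|S|=s}\ \max_{i\in S}\sum_{j\in S}\Lambda_{ij}\le1+\lambda s .
\]
Also $B_s\le\min\{s,B\}$ and $B_{2s}\le2B_s$.

\subsection{Relation with other problems}
For $d=k=1$ we have $B_s=s$ and $B=N$, and we are back in standard CS.

At the other extreme, let $s=N$ and $k=1$. The Feichtinger conjecture says that unit vectors with frame bound $B$ can be partitioned into Riesz sequences whose number depends only on $B$. It is equivalent to the Kadison--Singer problem \cite{CT}, which was solved by Marcus, Spielman and Srivastava \cite{MSS}. Summing the blocks over each class is one way of measuring a signal. Versions for higher rank are given in \cite{Br,RS}, and we recall that recent preprints improve the dependence on the rank in the related signing problem. These results concern operator norms on the whole space, so they do not profit from $B_s\ll B$. Moreover, a partition can require $k+1$ classes when $B=2$, whereas $O(\ln(2k))$ linear combinations suffice.

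\section{Uniform recovery with sign matrices}

\begin{theorem}\label{thm:main}
Let $W_1,\dots,W_N$ have dimension at most $k$ and upper frame bound $B$. Let $\cS$ be any family of supports and $\delta\in(0,1)$. If
\begin{equation}\label{eq:cond}
m\ge C\,\delta^{-2}B_\cS\ln(2kB/\delta),
\end{equation}
where $C$ is a universal constant, then some $A\in\{-1,1\}^{m\times N}$ is a $\delta$-isometry on $\cS$.
\end{theorem}

The proof has three parts. Section~\ref{sec:aux} shows that a Bernoulli matrix satisfies \eqref{eq:rip} after a small fraction of the subspaces has been deleted. Section~\ref{sec:proof} shows that, for any weights on the subspaces, the deletion can be arranged so that heavy subspaces have little influence on it. The rounding lemma of Section~\ref{sec:round} turns such deletion rules into one matrix for which nothing is deleted.

Several ideas are borrowed. Deleting a small fraction goes back to Bourgain and Tzafriri \cite{BT}. The rounding lemma uses down-compressions \cite{BL} and an inequality of Talagrand \cite{Tal}. It was suggested by a principle that we recall from recent proofs of the Koml\'os conjecture \cite{GFL,KL}: a distribution that is spread out in each direction separately yields a full choice of signs. No result of those two papers is used. Lemma~\ref{lem:online} is an online barrier argument in the spirit of \cite{BSS,CMP}. Lemma~\ref{lem:chain} combines hashing with random signs \cite{CCF} and the familiar entropy bound for a process evaluated at a selected index, see for example \cite{Liu}.

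\paragraph{Conventions.}
Put
\[
\beta=2B_\cS,\qquad Q=2kmB,\qquad\delta_0=\sqrt{\beta\ln Q/m}.
\]
Since $B_\cS\le B$, Condition~\eqref{eq:cond} makes $\delta_0/\delta$ as small as we wish if its constant is large. So it suffices to find a $C\delta_0$-isometry when $\delta_0$ is below a universal constant. Then $Q\ge m$ is large and $\delta_0\ge Q^{-1/2}$. A lemma with a parameter $p\ge1$ is asserted for $\delta_0$ small in terms of $p$, and $C_p$ depends only on $p$. Only finitely many universal values of $p$ will be used.

A \emph{system} is a block row $V=(V_j)$, indexed by $n$ elements of $[N]$, whose blocks have $k$ columns and satisfy
\[
\|V_j\|\le1,\qquad\|V\|^2\le Q,\qquad\|V_S\|^2\le\beta\quad\text{for admissible }S.
\]
Its Gram matrix is $G=V^TV$. From now on $A$ is a sign matrix with columns $a_j$, and $u_j=a_j/\sqrt m$. A block vector $x$ with $x_j\in\R^k$ is lifted to the block column $X$ with blocks $X_j=x_ju_j^T\in\R^{k\times m}$. Note that $|X_j|=|x_j|$. Put
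\[
q_A(x)=|VX|^2-\sum_j|V_jx_j|^2=\sum_{j\ne l}\la u_j,u_l\ra\la V_jx_j,V_lx_l\ra .
\]
Choosing $V_j$ with $V_jV_j^T=P_j$ gives a system. For this system we must find $A$ with $|q_A(x)|\le C\delta_0|x|^2$ for all admissible $x$.

Expectations over $A$ refer to the uniform distribution. A \emph{deletion rule of rate $\epsilon$} is a map $A\mapsto U(A)$, depending only on the $n$ columns in question, with $\E|\ov U|\le\epsilon n$. The $\ell$-th \emph{level} of $x$ is $I_\ell=\{j:2^{-\ell-1}<|x_j|\le2^{-\ell}\}$.

\subsection{Rounding lemma}\label{sec:round}

Fix a system indexed by $[N]$ and $\delta_1\le1$. We say that $A$ is \emph{good on $U$} if $|q_A(x)|\le\delta_1|x|^2$ for all admissible $x$ supported in $U$.

\begin{lemma}\label{lem:round}
Suppose that for every $w\in(0,1]^N$ there is a map $A\mapsto U(A)$ such that each $A$ is good on $U(A)$ and
\begin{equation}\label{eq:round}
m\,\E\,w(\ov U)+\int_0^1H\big(U\,\big|\,(a_j)_{w_j\le t}\big)\,dt\le C_0\,w([N]).
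\end{equation}
Then some $A$ satisfies $|q_A(x)|\le(\delta_1+C_1\sqrt{\beta/m})|x|^2$ for all admissible $x$, where $C_1$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Number the points of $\{-1,1\}^m$ by $1,\dots,2^m$, so that matrices are points of $[2^m]^N$. Compressing a subset of $[2^m]^N$ in direction $j$ means replacing each of its fibers in that direction by the initial segment of the same size. This preserves cardinality and inclusion. Let $\cD_U^0$ be the set of matrices that are good on $U$, and let $\cD_U^j$ be the compression of $\cD_U^{j-1}$ in direction $j$.

\emph{Step 1: compression.} Fix $w$. The pair $(U(A),A)$ is uniform on a set of $2^{mN}$ pairs. For each value of $U$, compress the corresponding set of matrices in directions $1,\dots,N$. This gives a uniform random pair $(U,r)$ with $r\in\cD_U^N$, with the same law of $U$, and with entropy $mN\ln2$.

For every $I\subset[N]$ we claim that $H(U,r_I)\le H(U,(a_j)_{j\in I})$. A compression in a direction outside $I$ does not change this marginal. For a direction $j\in I$, fix $U$ and the other coordinates in $I$. The marginal, as a function of the $j$-th coordinate, is proportional to a sum of indicators of fibers. Replacing these by initial segments gives a vector that majorizes the original one, so the entropy does not increase. This proves the claim.

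The claim and subadditivity give
\[
\sum_{j\notin I}H(r_j)\ge H(r_{\ov I}\mid U,r_I)\ge m|\ov I|\ln2-H\big(U\,\big|\,(a_j)_{j\in I}\big).
\]
The average of $(2^m/i)^{1/2}$ over $i\in[2^m]$ is at most $2$. Hence \eqref{eq:dv1} yields
\[
\E\ln(2^m/r_j)\le2\big(m\ln2-H(r_j)\big)+2.
\]
Take $I=\{j:w_j\le t\}$ and integrate over $t$. With \eqref{eq:round} we obtain
\[
\sum_jw_j\,\E\big[m1_{j\notin U}+\ln(2^m/r_j)\big]\le(2C_0+2)\,w([N]).
\]
The sets $\cD_U^N$ do not depend on $w$. By the minimax theorem there is therefore a single random pair $(U,r)$ with $r\in\cD_U^N$ such that
\begin{equation}\label{eq:minimax}
\E\big[m1_{j\notin U}+\ln(2^m/r_j)\big]\le2C_0+2\qquad\text{for every }j.
\end{equation}

\emph{Step 2: undoing the compressions.} Start from $r$ and treat $j=N,\dots,1$. Before step $j$ the current random point lies in $\cD_U^j$ and still has $j$-th coordinate $r_j$. Hence the fiber $F$ of $\cD_U^{j-1}$ through it, in direction $j$, has at least $r_j$ elements. By \eqref{eq:tal} and averaging, there is a \emph{deterministic} $a_j\in\{-1,1\}^m$ with
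\[
\E\operatorname{dist}(a_j,\operatorname{conv}F)^2\le16\,\E\ln(2^m/r_j).
\]
Let $a_j+\Delta_j$ be the nearest point of $\operatorname{conv}F$. Replace $r_j$ by a random $a_j'\in F$ with this conditional mean, and write $a_j'=a_j+\Delta_j+\xi_j$.

At the end the random matrix $A'=(a_j')$ is good on $U$. Given $(U,r)$, the $\xi_j$ are martingale differences. With implied constants depending on $C_0$, we have $\E|\Delta_j|^2=O(1)$ and
\[
\E|\xi_j|^2=m-\E|a_j+\Delta_j|^2\le2\sqrt m\,\E|\Delta_j|=O(\sqrt m).
\]

\emph{Step 3: the matrix $A=(a_j)$.} Fix an admissible unit vector $x$, and put $Z=VX$ and $Z'=m^{-1/2}\sum_{j\in U}V_jx_ja_j'^{\,T}$. Then $Z'=Z+Z_1+Z_2$, where
\[
Z_1=m^{-1/2}\sum_jV_jx_j\big(1_{j\in U}\Delta_j-1_{j\notin U}a_j\big)^T,\qquad Z_2=m^{-1/2}\sum_{j\in U}V_jx_j\xi_j^T .
\]
Admissibility and \eqref{eq:minimax} give $\E|Z_1|^2=O(\beta/m)$. The martingale property gives $\E|Z+Z_2|^2=|Z|^2+O(m^{-1/2})$. Since $A'$ is good on $U$, the quantity $\E|Z'|^2$ differs from $\sum_j|V_jx_j|^2$ by at most $\delta_1+O(1/m)$. The triangle inequality in $L^2$ completes the proof.
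\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

We begin with a martingale inequality in which the number of blocks does not enter the logarithm.

\begin{lemma}\label{lem:online}
Let $K=(K_{tl})_{t,l\le n}$ be a fixed strictly lower triangular matrix of $k\times k$ blocks with $\sum_lK_{tl}K_{tl}^T\preceq\rho I$ for all $t$, and let $\zeta>0$. There are numbers $D_t>0$, depending only on $\zeta$, on $a_1,\dots,a_t$ and on the first $t$ block rows of $K$, such that for all $x$
\begin{equation}\label{eq:online}
-2\zeta\la X,KX\ra-\frac{8\zeta^2}m|KX|^2\le\sum_tD_t|x_t|^2,
\end{equation}
and $\E\exp(\sum_tD_t)\le\big((k+1)e^{1+\zeta^2\rho/m}\big)^n$.
\end{lemma}

\begin{proof}
Define the block rows $Y_{ti}=\zeta m^{-1}(a_{il}K_{tl})_{l<t}$ for $i\in[m]$, and put $Y_t=\sum_ia_{it}Y_{ti}$ and $\Gamma_t=\sum_iY_{ti}^TY_{ti}$. Then $\sum_iY_{ti}Y_{ti}^T\preceq vI$ with $v=\zeta^2\rho/m$. Starting from the empty matrix, we construct positive definite matrices
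\[
L_t=\begin{pmatrix}L_{t-1}+8\Gamma_t&Y_t^T\\Y_t&D_tI_k\end{pmatrix}.
\]
Inequality \eqref{eq:online} is the statement $\la x,L_nx\ra\ge0$.

Let $f(y)=-\ln(1-e^{-y})$ for $y>0$. Given $L_{t-1}\succ0$ and $\Gamma\succeq0$, put
\[
F(Y,\Gamma)=\min_D\{D+\tr f(L)\},\qquad L=\begin{pmatrix}L_{t-1}+\Gamma&Y^T\\Y&DI_k\end{pmatrix}\succ0 .
\]
The objective is convex, has positive second derivative in $D$, and tends to infinity at both ends of the range of $D$. So $F$ is convex, and smooth by the implicit function theorem. Let $D_t$ be the minimizer for $(Y_t,8\Gamma_t)$.

At the minimizer write $\varrho=(e^L-I)^{-1}=-f'(L)$ in $2\times2$ block form. Optimality gives $\tr\varrho_{22}=1$, and the gradient of $F$ in $\Gamma$ is $-\varrho_{11}$. Let $y_a$ be the eigenvalues of $L$ and $n_a=(e^{y_a}-1)^{-1}$. Then
\[
\frac{f'(y_a)-f'(y_b)}{y_a-y_b}=n_an_b\frac{e^{y_a}-e^{y_b}}{y_a-y_b}\le n_an_b\frac{e^{y_a}+e^{y_b}}2=n_an_b+\frac{n_a+n_b}2 .
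\]
The second derivative of $\tr f(L)$ in a direction $\dot L$ is the sum of these divided differences times $\dot L_{ab}^2$, in an eigenbasis of $L$. It is therefore at most $\tr(\varrho\dot L\varrho\dot L)+\tr(\varrho\dot L^2)$. Minimizing over $D$ can only lower it. For a perturbation $M$ of $Y$, the Cauchy--Schwarz inequality and $\tr\varrho_{22}=1$ now give
\[
(\partial_MF)^2\le4\tr(\varrho_{11}M^TM),\qquad\partial_M^2F\le5\tr(\varrho_{11}M^TM)+\tr(\varrho_{22}MM^T).
\]

Condition on $a_1,\dots,a_{t-1}$ and let $b_i$ be independent Brownian motions. Since $9\pi/4<8$, It\^o's formula shows that
\[
\exp\Big(F\Big(\sqrt{\pi/2}\,\sum_ib_i(s)Y_{ti},\,8s\Gamma_t\Big)-vs\Big)
\]
is a positive local supermartingale, hence a supermartingale. Given the signs of the $b_i(1)$, the conditional mean of $\sqrt{\pi/2}\,b_i(1)$ is its sign. By Jensen's inequality, $\E e^{F(Y_t,8\Gamma_t)}\le e^{F(0,0)+v}$. The choice $D=\ln(k+1)$ gives $F(0,0)\le\tr f(L_{t-1})+\ln(k+1)+1$. We iterate over $t$ and use $f\ge0$.
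\end{proof}

Next we treat signals whose nonzero blocks have comparable sizes.

\begin{lemma}\label{lem:window}
Every system has a deletion rule of rate $Q^{-p}$ such that $|q_A(x)|\le C_p\delta_0|x|^2$ for every admissible $x$ supported in $U$ whose nonzero block norms differ by a factor of at most $Q^p$.
\end{lemma}

\begin{proof}
Fix $\sigma\in\{-1,1\}$. Call such an $x$, normalized by $\max_j|x_j|=1$, \emph{violating} if $-\sigma q_A(x)>C_p\delta_0|x|^2$. Choose a maximal family of violating vectors $x^\alpha$ with disjoint supports, and delete these supports. No violating vector remains, and at most $Q^{2p}\mathcal M$ indices are deleted, where $\mathcal M=\sum_\alpha|x^\alpha|^2$. It suffices to show that $\E\mathcal M\le Q^{-3p-1}n$ for each $\sigma$.

Each of the $O(p\ln Q)$ possible levels is given $\lceil Q^2\rceil$ \emph{batches}. The batches are numbered $\nu=1,\dots,\bar\nu$ in order of increasing level, and $\bar\nu\le Q^3$. A \emph{configuration} $\cC$ assigns batch numbers to some of the indices, and $|\cC|$ is the number of these indices. Let $\Pi_\nu$ be the coordinate projection onto the indices with number at most $\nu$. Let $G_\nu=\Pi_\nu G\Pi_\nu$, and obtain $\bar G_\nu$ from $G_\nu$ by replacing its eigenvalues above $2\beta$ by zero. With $b=\beta/\delta_0$ and $\varphi(y)=y/(\sigma-y/b)$, define
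\[
K^\cC=\sum_\nu(\Pi_\nu-\Pi_{\nu-1})\varphi(\bar G_\nu)\Pi_{\nu-1},\qquad
\cR(x,\cC)=-2\la X,K^\cC X\ra-\frac1{2b}|K^\cC X|^2 .
\]
Since $|\varphi(y)|\le2y$ on $[0,2\beta]$, we have $\|K^\cC\|\le4\beta\sqrt{\bar\nu}$ and $\sum_lK_{tl}^\cC(K_{tl}^\cC)^T\preceq8\beta G_{tt}\preceq8\beta I$.

\emph{Step 1: one violating vector.} Let $x=x^\alpha$. Assign each index in its support to a uniformly random batch of its level, and put $V_{(\nu)}=V(\Pi_\nu-\Pi_{\nu-1})$. The expectation of $\sum_\nu|V_{(\nu)}X|^2$ differs from $\sum_j|V_jx_j|^2$ by at most $|x|^2/Q$. So we can fix a configuration $\cC^\alpha$ with
\[
\sigma\sum_\nu|V_{(\nu)}X|^2\ge\sigma\sum_j|V_jx_j|^2-|x|^2/Q .
\]
By admissibility, $\bar G_\nu=G_\nu$ for this configuration. The matrices $R_\nu=(\sigma I-V\Pi_\nu V^T/b)^{-1}$ satisfy $0\preceq R_\nu-\sigma I\preceq2\delta_0I$. The Woodbury identity gives
\[
R_\nu-R_{\nu-1}=R_\nu V_{(\nu)}\big(bI+V_{(\nu)}^TR_\nu V_{(\nu)}\big)^{-1}V_{(\nu)}^TR_\nu\succeq\frac1{2b}R_\nu V_{(\nu)}V_{(\nu)}^TR_\nu .
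\]
Put $Z_\nu=V\Pi_\nu X$. The part of $K^{\cC^\alpha}X$ in batch $\nu$ is $V_{(\nu)}^TR_\nu Z_{\nu-1}$. Summing the increments of $\la Z_\nu,R_\nu Z_\nu\ra$, we get
\[
(\sigma+2\delta_0)|VX|^2\ge-\cR(x,\cC^\alpha)+\sigma\sum_\nu|V_{(\nu)}X|^2 .
\]
Since $|VX|^2\le|x|^2+|q_A(x)|$ and $x$ is violating, it follows that
\begin{equation}\label{eq:one}
\cR(x^\alpha,\cC^\alpha)\ge(C_p/2-3)\,\delta_0|x^\alpha|^2 .
\end{equation}

\emph{Step 2: merging.} Keep each $\alpha$ independently with probability $\eta=Q^{-10}$. Let $\cC$ be the union of the configurations kept, and let $x^*$ be the sum of the vectors kept, with independent random signs.

Fix $A$, condition on $\alpha$ being kept, and let $\|\cdot\|_2$ denote the root mean square over the other choices. A superscript $\alpha$ refers to $\cC^\alpha$. For every fixed $Y$ we have $\|(\Pi_\nu-\Pi_\nu^\alpha)Y\|_2\le\sqrt\eta|Y|$, and hence
\[
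\|(G_\nu-G_\nu^\alpha)Y\|_2\le2Q\sqrt\eta|Y| .
\]
Let $P$ be the spectral projection of $G_\nu$ onto $(2\beta,\infty)$. Since $\|G_\nu^\alpha\|\le\beta$, the telescoping series
\[
P=\sum_{i\ge0}PG_\nu^{-i-1}(G_\nu-G_\nu^\alpha)(G_\nu^\alpha)^i
\]
converges, where the inverse is taken on the range of $P$. It gives $\|PY\|_2\le2Q\sqrt\eta|Y|/\beta$. Now
\begin{align*}
\bar G_\nu-G_\nu^\alpha&=(I-P)(G_\nu-G_\nu^\alpha)-PG_\nu^\alpha,\\
\varphi(\bar G_\nu)-\varphi(G_\nu^\alpha)&=\sigma(\sigma I-\bar G_\nu/b)^{-1}(\bar G_\nu-G_\nu^\alpha)(\sigma I-G_\nu^\alpha/b)^{-1}.
\end{align*}
Therefore $\|(K^\cC-K^{\cC^\alpha})X^\alpha\|_2\le16Q\sqrt{\bar\nu\eta}\,|x^\alpha|$. Replacing $\cC^\alpha$ by $\cC$ in \eqref{eq:one} thus costs at most $CQ^4\sqrt\eta|x^\alpha|^2\le\delta_0|x^\alpha|^2$ in expectation. Averaging over the signs removes the cross terms between different $\alpha$, so
\begin{equation}\label{eq:lowR}
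\E\,\cR(x^*,\cC)\ge(C_p/2-4)\,\delta_0\eta\,\E\mathcal M .
\end{equation}

\emph{Step 3: all configurations.} For each fixed configuration, order its indices by batch and then by index. Apply Lemma~\ref{lem:online} with $\rho=8\beta$ and $\zeta=m/(16b)=\ln Q/(16\delta_0)$. Then $\zeta^2\rho/m\le\ln Q$, and $\zeta\cR(x,\cC)\le\sum_tD_t|x_t|^2$ for $x$ supported on the configuration. For $\kappa=\eta Q^{-3p-1}/\bar\nu$ we have $\sum_\cC\kappa^{|\cC|}\le e^{\kappa\bar\nu n}$. So for a suitable $C_p'$, which does not depend on $C_p$, the variable
\[
\Xi=\max_\cC\Big(\sum_{t\in\cC}D_t-C_p'|\cC|\ln Q\Big)\ge0
\]
satisfies $\E\Xi\le\ln\E e^\Xi\le\eta Q^{-3p-1}n$.

Restricting a configuration to its first levels does not change the corresponding $D_t$. We apply the definition of $\Xi$ to each such restriction of the merged configuration:
\[
\zeta\cR(x^*,\cC)\le\sum_\ell4^{-\ell}\Big(C_p'\ln Q\sum_{\ell'\le\ell}|I_{\ell'}|+\Xi\Big)\le6C_p'\ln Q\,|x^*|^2+2\Xi .
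\]
Since $\E|x^*|^2=\eta\E\mathcal M$, comparison with \eqref{eq:lowR} gives the required bound when $C_p$ is large.
\end{proof}

The next lemma controls interactions between very different scales. Fix $\gamma,\tau>0$ and a symmetric matrix $G$ of $n\times n$ blocks of size $k\times k$. A \emph{chain of energy $\cE$} is a sequence $h^0,h^1,\dots$ of block columns with blocks in $\R^{k\times m}$, together with sets $T_\ell$, having the following properties. With $h^\ell=0$ for $\ell<0$, each increment $h^\ell-h^{\ell-1}$ lies in
\[
\mathcal V(T_\ell)=\{GY:Y\text{ is supported in }T_\ell\},
\]
and
\begin{equation}\label{eq:chain}
\sum_\ell|h^\ell-h^{\ell-1}|^2\le\cE,\qquad
\sum_\ell4^{-\ell}\#\{j:|h_j^\ell|\ge2^{-\ell}\}\le\cE,\qquad
\sum_\ell4^{-\ell}|T_\ell|\le\gamma\cE .
\end{equation}
An index $j$ is \emph{aligned} at level $\ell$ if $|h_j^\ell|\ge2^{-\ell}$ and $|h_j^\ell u_j|>\tau|h_j^\ell|$.

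\begin{lemma}\label{lem:chain}
For each $p$ there are $p'\ge1$ and $C_p$ such that the following holds with $\gamma=Q^{-p'}$ and $\tau=C_p\sqrt{\ln Q/m}$. For every $G$ there is a deletion rule of rate $Q^{-p}$ such that all chains satisfy
\begin{equation}\label{eq:aligned}
\sum_\ell4^{-\ell}\#\{j\in U:j\text{ is aligned at level }\ell\}\le Q^{-p}\cE .
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=Q^{-p}$, $\eta=\epsilon^6Q^{-11}$ and $\gamma=\eta^2\epsilon^2Q^{-4}$. The idea is to estimate the large entries of the offending chains from a summary that carries little information about $A$. Such estimates can only rarely be aligned with the columns of $A$.

\emph{Step 1: deletion.} Fix $A$ and give every index the load $\pi_j=0$. Suppose that some chain $\alpha$ violates \eqref{eq:aligned} for the current $U$. For each $j\in U$ and each level $\ell$ at which $j$ is aligned, add $\mu_\alpha4^{-\ell}$ to $\pi_j$ and say that $(\alpha,\ell)$ is \emph{charged} to $j$. Choose $\mu_\alpha$ as large as possible subject to all loads staying at most $1$. Delete the indices with load $1$ and repeat. The process stops after at most $n$ steps, and then
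\[
|\ov U|\le\sum_j\pi_j,\qquad\sum_\alpha\mu_\alpha\cE_\alpha\le n/\epsilon .
\]

Call the pairs $(\alpha,\ell)$ \emph{items} and give them mass $\mu(\alpha,\ell)=\mu_\alpha4^{-\ell}$. We keep only the items with $\ell\le L$, and redefine $\pi_j$ as the mass of those charged to $j$. It suffices to prove $\E\sum_j\pi_j\le\epsilon n$ for every $L$. For an item and $i\ge0$ put
\[
f_i=2^\ell h^{\ell-i},\qquad\Delta_i=f_i-f_{i+1}\in\mathcal V(T^{(i)}),\qquad T^{(i)}=T_{\ell-i},
\]
with $T_\ell=\emptyset$ for $\ell<0$. By \eqref{eq:chain},
\begin{equation}\label{eq:items}
\int|\Delta_i|^2d\mu\le n/\epsilon,\qquad\int|T^{(i)}|\,d\mu\le\gamma4^{-i}n/\epsilon .
\end{equation}

\emph{Step 2: thresholding.} Let $\vartheta_0\in[1/Q,2/Q)$ be a power of two and $\vartheta_i=4^{-i}\vartheta_0$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $t_i(z)=z-\chi(|z|/\vartheta_i)z$ for $z\in\R^{k\times m}$. This map is odd and $C$-Lipschitz, vanishes for $|z|\le\vartheta_i$, and satisfies $|t_i(z)-z|\le2\vartheta_i$. The map $z-t_i(z)$ is bounded by $2\vartheta_i$, with first and second derivatives bounded by $C$ and $C/\vartheta_i$. Hence
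\begin{equation}\label{eq:additive}
|t_i(y+z)-t_i(y)-t_i(z)|\le C\vartheta_i^{-1}\min(|y|,\vartheta_i)\min(|z|,\vartheta_i).
\end{equation}

For each item define $y_{L+1}=0$, $z_i=y_{i+1}+\Delta_i$ and $y_i=t_i(z_i)$, where $t_i$ acts on each block. By downward induction, $|y_{ij}-f_{ij}|\le\frac83\vartheta_i$. Consequently $y_{ij}\ne0$ implies $|f_{ij}|>\vartheta_i/3$. Define $\ell'$ by $2^{-\ell'}=2^{-\ell}\vartheta_i/8$. Then $y_{ij}\ne0$ implies that $|h_j^{\ell'}|$ or $|h_j^{\ell'}-h_j^{\ell-i}|$ is at least $2^{-\ell'}$. The latter difference is a sum of at most $C(i+1)\ln Q$ increments. The first two bounds in \eqref{eq:chain} therefore give
\begin{equation}\label{eq:active}
\sum_j\mu(y_{ij}\ne0)\le C(i+1)^2\vartheta_i^{-2}Qn/\epsilon .
\end{equation}
Put $M_{ij}=\int\min(|z_{ij}|,\vartheta_i)^2d\mu$. Since $z_{ij}=\Delta_{ij}$ when $y_{i+1,j}=0$, we deduce from \eqref{eq:items} and \eqref{eq:active} that
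\begin{equation}\label{eq:M}
\sum_jM_{ij}\le C(i+1)^2Qn/\epsilon .
\end{equation}

\emph{Step 3: the summary.} Sample items by a Poisson process of intensity $\eta\mu$. Give each sampled item an independent random sign $\xi$ and an independent uniform word of length $L$ over an alphabet of size $\kappa$, a large universal constant. For a word $v$ of length $i\le L$, let $\sum_v$ denote summation over the sampled items whose word begins with $v$. Let $T_v$ be the union of their sets $T^{(i)}$. Then $D_v=\sum_v\xi\Delta_i$ lies in $\mathcal V(T_v)$, which has dimension at most $mk|T_v|$.

Fix in advance an orthonormal basis of each space $\mathcal V(T)$. Obtain $\hat D_v$ by rounding the coordinates of $D_v$ toward zero to multiples of $\kappa^{-i}$. The summary $\Sigma$ consists of all the sets $T_v$ and all the rounded coordinates.

At depth $i$ we record $\kappa^in$ membership bits and $mkn\kappa^i$ integers, padding with zeros. By \eqref{eq:items} and $\eta\le\epsilon$, the expected number of nonzero entries is at most $2mk\gamma4^{-i}n$, and their expected sum of squares is at most $2\kappa^{2i}n$. These bounds hold for each $A$, hence also unconditionally. By \eqref{eq:code},
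\begin{equation}\label{eq:entropy}
H(\Sigma)\le Cmkn\sum_i\gamma4^{-i}\ln\big((4\kappa^2)^{i+1}/\gamma\big)\le CQ\sqrt\gamma\,n\le C\eta\epsilon n/Q .
\end{equation}

\emph{Step 4: decoding.} Starting from the longest words, define
\[
\hat y_v=t_i\Big(\hat D_v+\sum_{v'}\hat y_{v'}\Big),
\]
where $v'$ runs over the one-letter extensions of $v$. This is a function of $\Sigma$. We compare it with $y_v=\sum_v\xi y_i$, for fixed $A$.

Put $\psi_v=t_i(\sum_v\xi z_i)-\sum_v\xi t_i(z_i)$. It is odd in the signs and so has mean zero. The items below $v$ have intensity $\eta\kappa^{-i}\mu$. Separating those with $|z_{ij}|>\vartheta_i$ from the others gives
\[
\E\min\Big(\Big|\sum\nolimits_v\xi z_{ij}\Big|,\vartheta_i\Big)^2\le\eta\kappa^{-i}M_{ij}.
\]
Hence \eqref{eq:poincare} and \eqref{eq:additive} yield $\E|\psi_{vj}|^2\le C(\eta\kappa^{-i}M_{ij}/\vartheta_i)^2$.

Since $\sum_v\xi z_i=D_v+\sum_{v'}y_{v'}$, we have in each block
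\[
|\hat y_v-y_v|\le C\Big|\sum_{v'}(\hat y_{v'}-y_{v'})\Big|+C|\hat D_v-D_v|+|\psi_v| .
\]
The errors for different $v'$ are independent and symmetric. Let $e_{ij}^2$ and $\varrho_{ij}^2$ be the sums, over words of length $i$, of $\E|\hat y_{vj}-y_{vj}|^2$ and of $\E|\hat D_{vj}-D_{vj}|^2$. Then
\[
e_{ij}\le C\big(e_{i+1,j}+\varrho_{ij}+\eta\kappa^{-i/2}M_{ij}/\vartheta_i\big),\qquad\sum_j\varrho_{ij}^2\le\kappa^{-2i}mk\gamma n .
\]
For $\kappa$ large, iteration and \eqref{eq:M} give $\sum_je_{0j}\le C\eta Q^2n/\epsilon$.

\emph{Step 5: conclusion.} Put $R=Q^4/\epsilon^2$. By the last bound and \eqref{eq:active}, all but $\epsilon n/2$ indices satisfy $e_{0j}\le\eta R$ and $\mu(y_{0j}\ne0)\le R$. Fix such a $j$, and let $\hat y_j$ be the $j$-th block of $\hat y_v$ for the empty word $v$.

With probability at least $\eta\pi_j/e$, exactly one sampled item has $y_{0j}\ne0$ and this item is charged to $j$. The probability that the decoding error in block $j$ exceeds $\vartheta_0$ is at most $(\eta RQ)^2\le\eta\epsilon/Q$. If the first event occurs and the second does not, then $|\hat y_j-\xi f_{0j}|\le4\vartheta_0\le\tau/4$. Moreover $|f_{0j}|\ge1$ and $|f_{0j}u_j|>\tau|f_{0j}|$. It follows that $|\hat y_ju_j|>\tau|\hat y_j|/2$.

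Let $\mathcal N$ be the number of indices satisfying this last inequality. We have shown that
\[
\E\sum_j\pi_j\le\epsilon n/2+e\epsilon n/Q+(e/\eta)\,\E\mathcal N .
\]
For a fixed value of the summary and a uniform $A$, the events counted by $\mathcal N$ are independent. By \eqref{eq:subg}, each has probability at most $2e^{-\tau^2m/16}$, which is at most $\eta\epsilon/Q$ for large $C_p$. So \eqref{eq:dv2} and \eqref{eq:entropy} give $\E\mathcal N\le C\eta\epsilon n/Q$. This completes the proof.
\end{proof}

We draw two consequences. The first concerns block rows whose blocks are all small.

\begin{lemma}\label{lem:small}
There is a universal $p_0\ge2$ with the following property. If $\|V\|\le1$ and $\|V_j\|^2\le Q^{-p_0}$ for all $j$, then there is a deletion rule of rate $Q^{-3}$ such that for every matrix $Z$ with $m$ columns and $z=V^TZ$,
\[
\sum\Big\{|z_j|^2:\ j\in U,\ |z_ju_j|>C\sqrt{\ln Q/m}\,|z_j|\Big\}\le Q^{-2}|Z|^2 .
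\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} to $G=V^TV$ with $p=3$, and put $p_0=p'+2$. Let $|Z|=1$. We build increasing sets $T_\ell$, and let $Z_\ell$ be the projection of the columns of $Z$ onto the range of $V_{T_\ell}$. At level $\ell$, keep adding indices $j$ with $|V_j^T(Z-Z_\ell)|>\tau2^{-\ell}/8$ until there are none.

Each addition increases $|Z_\ell|^2$ by at least $Q^{p_0}\tau^24^{-\ell}/64$. Hence $\sum_\ell4^{-\ell}|T_\ell|\le CQ^{-p_0}\tau^{-2}\le\gamma$. The increments of $Z_\ell$ are orthogonal, and $h^\ell=V^TZ_\ell$ satisfies $|h_j^\ell-z_j|\le\tau2^{-\ell}/8$. So $(h^\ell)$ is a chain of energy $6$.

If $|z_ju_j|>2\tau|z_j|$, then $j$ is aligned at the level $\ell$ with $2^{1-\ell}\le|z_j|<2^{2-\ell}$. By \eqref{eq:aligned}, the sum of $|z_j|^2$ over such $j\in U$ is at most $96Q^{-3}$.
\end{proof}

The second consequence removes the restriction on block sizes from Lemma~\ref{lem:window}.

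\begin{lemma}\label{lem:all}
Every system has a deletion rule of rate $Q^{-p}$ such that $|q_A(x)|\le C_p\delta_0|x|^2$ for all admissible $x$ supported in $U$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} with parameter $p+20$, obtaining $\gamma=Q^{-p'}$ and $\tau$. Choose an integer $r$ with $4^{-r}\le\gamma$ and $2^r\le Q^{p'}$. Apply Lemma~\ref{lem:window} with parameter $p+2p'$, and delete both sets.

Let $x$ be an admissible unit vector supported in $U$, so that $\sum_\ell4^{-\ell}|I_\ell|\le4$. The $g$-th \emph{window} consists of the levels $gr\le\ell<(g+1)r$. Let $X^\ell$ and $X_{[g]}$ be the parts of $X$ in level $\ell$ and in window $g$. Fix $\sigma\in\{-1,1\}$ and a power of two $\theta=2^{-i_0}\in[Q^{-4},2Q^{-4})$.

We construct modifications $Y^\ell$ of $X^\ell$ for all $\ell\ge0$, and write $Y_{[g]}$ for their sum over window $g$. For $\ell$ in window $g$, define
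\[
f^\ell=G\sum_{g'\le g-2}Y_{[g']},\qquad\Omega_\ell=\{j:|f_j^\ell|\ge\theta2^{-\ell}\},\qquad\hat f_j^\ell=f_j^\ell/|f_j^\ell|\quad(j\in\Omega_\ell).
\]
Let $\Omega_\ell'$ be the set of $j\in\Omega_\ell\cap U$ with $|\hat f_j^\ell u_j|>\tau$. Put $Y^\ell=X^\ell-M^\ell-E^\ell+N^\ell$, where
\begin{align*}
M_j^\ell&=\la X_j,\hat f_j^\ell\ra\hat f_j^\ell&&\text{for }j\in(I_\ell\cap\Omega_\ell)\setminus\Omega_\ell',\\
E_j^\ell&=X_j&&\text{for }j\in I_\ell\cap\Omega_\ell',\\
N_j^\ell&=\sigma\theta^22^{-\ell}\hat f_j^\ell&&\text{for }j\in\Omega_\ell,
\end{align*}
and all other blocks vanish. Then $|M_j^\ell|\le\tau|x_j|$ and
\[
\sigma\la Y^\ell,f^\ell\ra\ge\theta^34^{-\ell}|\Omega_\ell|-\theta4^{-\ell}|I_\ell| .
\]

Put $Y=\sum_\ell Y^\ell$ and $\omega=\sum_\ell4^{-\ell}|\Omega_\ell|$. Both series converge geometrically. With $Y_{[-1]}=0$, define
\[
\mathcal B=\sum_{g\ge-1}|V(Y_{[g]}+Y_{[g+1]})|^2-\sum_{g\ge0}|VY_{[g]}|^2 .
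\]
This collects the terms of $|VY|^2$ from equal or adjacent windows. Hence
\begin{equation}\label{eq:energy}
\sigma(|VY|^2-\mathcal B)=2\sigma\sum_\ell\la Y^\ell,f^\ell\ra\ge2\theta^3\omega-8\theta .
\end{equation}
Summing a geometric series in each block shows that $|\sum_\ell N^\ell|^2$ and $\sum_g|N_{[g]}|^2$ are at most $4\theta^4\omega$. So the left side of \eqref{eq:energy} is at most $CQ(1+\theta^4\omega)$. Since $Q\theta$ is small, we conclude that
\[
\omega\le CQ/\theta^3,\qquad\theta^4\omega\le CQ^{-3}.
\]

Now put $h^{\ell+i_0}=f^\ell$, and $h^\ell=0$ for $\ell<i_0$. The only nonzero increments are $GY_{[g-2]}$, at the indices $gr+i_0$. The three sums in \eqref{eq:chain} are at most $CQ^2$, $\theta^2\omega$ and $4^{-r}\theta^2(4+\omega)$. Thus $(h^\ell)$ is a chain of energy $CQ^2/\theta$. Lemma~\ref{lem:chain} gives
\[
\sum_\ell|E^\ell|^2\le\sum_\ell4^{-\ell}|\Omega_\ell'|\le CQ^{-20}Q^2\theta^{-3}\le CQ^{-3}.
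\]

The $M^\ell$ are supported in the support of $x$, where $V$ has norm at most $\sqrt\beta$. For $E^\ell$ and $N^\ell$ we use $\|V\|^2\le Q$. Therefore
\[
|V(Y-X)|^2+\sum_g|V(Y_{[g]}-X_{[g]})|^2\le C(\beta\tau^2+Q^{-2})\le C_p\delta_0^2 .
\]
Lemma~\ref{lem:window} applies to each window of $x$ and to each pair of adjacent windows. It follows that $\mathcal B$ differs from $\sum_j|V_jx_j|^2$ by at most $C_p\delta_0$. Now \eqref{eq:energy} yields $\sigma q_A(x)\ge-C_p\delta_0$ for both values of $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $V_jV_j^T=P_j$, so that $\|V\|^2\le Q/2$ and $\|V_S\|^2\le\beta/2$ for admissible $S$. We verify the hypothesis of Lemma~\ref{lem:round}. Fix $w\in(0,1]^N$, and let $\Theta=2^r$ be the smallest power of two with $\Theta\ge Q^{p_0+1}$. Define classes and groups by
\[
\Gamma_i=\{j:2^{-i-1}<w_j\le2^{-i}\},\qquad J_g=\bigcup_{gr\le i<(g+1)r}\Gamma_i .
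\]
Let $\Pi_g$ be the orthogonal projection onto the span of the $W_j$ with $j\in J_0\cup\dots\cup J_g$, and let $\Pi_g=0$ for $g<0$. For $j\in J_g$ we split
\[
V_j=V_j^\perp+V_j^\parallel,\qquad V_j^\perp=(\Pi_g-\Pi_{g-2})V_j,\qquad V_j^\parallel=\Pi_{g-2}V_j .
\]
Since $\sum_g(\Pi_g-\Pi_{g-2})\preceq2I$, we have $\|V_S^\perp\|^2\le2\|V_S\|^2$ for every $S$. Thus $V^\perp$ is a system, $\|V^\parallel\|\le2\sqrt Q$, and $\|V_S^\parallel\|\le2\sqrt\beta$ for admissible $S$.

\emph{The deletions.} For a class $\Gamma_i\subset J_g$, factor $V_{\Gamma_i}^\parallel=T_i\tilde V_{\Gamma_i}$, where the rows of $\tilde V_{\Gamma_i}$ form an orthonormal basis of the row space of $V_{\Gamma_i}^\parallel$. Then $\|T_i\|^2\le Q$ and
\[
\sum_{j\in\Gamma_i}\|\tilde V_j\|^2\le\operatorname{rank}V_{\Gamma_i}^\parallel\le k\,|J_0\cup\dots\cup J_{g-2}| .
\]
We delete three kinds of indices.
\begin{enumerate}
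\item We delete every $j$ with $\|\tilde V_j\|^2>Q^{-p_0}$. This does not depend on $A$. Multiplying the last display by $2^{-i}$ and summing over $i$ shows that these indices have weight at most $2kQ^{p_0}\Theta^{-1}w([N])\le w([N])/m$.
\item On the rest of each class we apply the rule of Lemma~\ref{lem:small} to $\tilde V$.
\item On each $J_g\cup J_{g+1}$ we apply the rule of Lemma~\ref{lem:all} to $V^\perp$, with $p=4p_0+8$. Its rate is at most $\Theta^{-4}$.
\end{enumerate}
Let $U$ be the set that remains.

\emph{The matrix $A$ is good on $U$.} Let $x$ be a unit vector with admissible support $S\subset U$. The ranges of $V_j^\perp$ and $V_l^\perp$ are orthogonal unless $j$ and $l$ lie in equal or adjacent groups. So the form $q_A^\perp$ of the system $V^\perp$ satisfies
\[
|q_A^\perp(x)|=\Big|\sum_{g\ge0}q_A^\perp(x_{J_g\cup J_{g+1}})-\sum_{g\ge1}q_A^\perp(x_{J_g})\Big|\le C\delta_0 .
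\]
For any $Z$ put $z=(V^\parallel)^TZ$. On the class $\Gamma_i$ we have $z_j=\tilde V_j^TT_i^TZ$ and $|T_i^TZ|=|z_{\Gamma_i}|$. Lemma~\ref{lem:small} and the Cauchy--Schwarz inequality give
\[
\la V^\parallel X,Z\ra\le\sum_j|x_j||z_ju_j|\le C\sqrt{\ln Q/m}\,|z_S|+Q^{-1}|z|\le C\delta_0|Z| .
\]
Hence $|V^\parallel X|\le C\delta_0$. Finally $\|V_j^\parallel\|^2\le Q^{1-p_0}\le\delta_0$ for $j\in U$, and $|V_jx_j|^2=|V_j^\perp x_j|^2+|V_j^\parallel x_j|^2$. Together these estimates give $|q_A(x)|\le C\delta_0$.

\emph{Condition \eqref{eq:round}.} We use
\[
\sum_i2^{-i}|\Gamma_i|\le2w([N]),\qquad\sum_g\Theta^{-g}|J_g\cup J_{g+1}|\le2\Theta^2w([N]).
\]
The expected deleted weight is at most $(m^{-1}+2Q^{-3}+2\Theta^{-2})\,w([N])\le Cw([N])/m$.

The set deleted by the second rule in $\Gamma_i$ has entropy at most $|\Gamma_i|$. It is determined by $(a_j)_{w_j\le t}$ when $t\ge2^{-i}$. The set deleted by the third rule in $J_g\cup J_{g+1}$ has entropy at most $2\Theta^{-2}|J_g\cup J_{g+1}|$, because the binary entropy function is concave and bounded by $2\sqrt\epsilon$ at $\epsilon$. This set is determined when $t\ge\Theta^{-g}$. By subadditivity,
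\[
\int_0^1H\big(U\,\big|\,(a_j)_{w_j\le t}\big)\,dt\le\sum_i2^{-i}|\Gamma_i|+2\Theta^{-2}\sum_g\Theta^{-g}|J_g\cup J_{g+1}|\le6\,w([N]).
\]
Lemma~\ref{lem:round} now provides a sign matrix with $|q_A(x)|\le C\delta_0|x|^2$ for all admissible $x$. \qed

\subsection{A special case}

Since $N$ and $d$ do not appear in \eqref{eq:cond}, they may be infinite.

\begin{corollary}\label{cor:inf}
Let $(W_j)_{j\in J}$ be a countable family of subspaces of a real Hilbert space, of dimension at most $k$, with $\sum_jP_j\preceq BI$. Define $B_\cS$ as a supremum. Under \eqref{eq:cond}, some $A\in\{-1,1\}^{m\times J}$ satisfies \eqref{eq:rip} for all admissible square-summable signals. In particular, $C\delta^{-2}B\ln(2kB/\delta)$ measurements give \eqref{eq:rip} for all square-summable signals, with no sparsity assumption.
\end{corollary}

\begin{proof}
For each finite subset of $J$, the matrices satisfying \eqref{eq:rip} on that subset form a closed subset of the compact space $\{-1,1\}^{m\times J}$. It is nonempty by Theorem~\ref{thm:main}. These sets have the finite intersection property, so they have a common point. The inequality extends from finitely supported signals by continuity.
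\end{proof}

\begin{remark}
In the case without sparsity, group together the indices whose columns of $A$ are equal. On each of the at most $2^m$ classes, \eqref{eq:rip} says that $|\sum_jx_j|^2$ lies between $(1-\delta)\sum_j|x_j|^2$ and $(1+\delta)\sum_j|x_j|^2$. This is the Feichtinger conjecture, with far more classes than in \cite{MSS}. Complex lines are covered by $k=2$. So any proof of Theorem~\ref{thm:main} must contain a solution of the Kadison--Singer problem.
\end{remark}

\section{Stable and Robust Recovery}

Let $N$ be finite, and suppose that we observe $\mathbf y=\AP\bx+\mathbf e$ with $|\mathbf e|\le\eta\sqrt m$. Consider the program
\[
\hat\bx\in\operatorname*{argmin}_{\mathbf z\in\cH}\|\mathbf z\|_{2,1}\quad\text{subject to}\quad|\AP\mathbf z-\mathbf y|\le\eta\sqrt m .
\]
Let $\sigma_s(\bx)_1$ be the distance from $\bx$ to the $s$-sparse signals in the norm $\|\cdot\|_{2,1}$.

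\begin{theorem}\label{thm:stable}
Let $W_1,\dots,W_N$ have dimension at most $k$ and upper frame bound $B$. If $m\ge CB_s\ln(2kB)$, then there is $A\in\{-1,1\}^{m\times N}$ such that, for all $\bx\in\cH$, all $\eta\ge0$ and all such $\mathbf e$,
\[
|\bx-\hat\bx|\le C_1\frac{\sigma_s(\bx)_1}{\sqrt s}+C_2\eta .
\]
The constants are universal. In particular, every $s$-sparse signal is recovered exactly from noiseless measurements.
\end{theorem}

\begin{proof}
The error bound holds whenever $A$ has the restricted isometry property of order $2s$ with $\delta<\sqrt2-1$, with constants depending only on $\delta$. See \cite[Theorem~2]{EM} and \cite[Theorem~2.2]{ADR}. Apply Theorem~\ref{thm:main} with $\delta=1/3$, using $B_{2s}\le2B_s$.
\end{proof}

\section{Necessary Conditions and Examples}

\begin{proposition}\label{prop:lower}
Let $\delta\le1/2$.
\begin{enumerate}
\item For every family of subspaces and every $\cS$, a real $\delta$-isometry on $\cS$ has at least $B_\cS/3$ rows.
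\item For $d=k=1$ and $s\ge2$, a $\delta$-isometry of order $s$ has at least $cB_s\ln(eB/B_s)$ rows.
\item For every $k$ there is a family of $k$-dimensional subspaces with $B=2$ for which a $\delta$-isometry of order $2$ has at least $c\ln(2k)$ rows, and a partition into linearly independent families has at least $k+1$ classes.
\item For every even $N$ there is a family of lines with $B=2$ for which a Bernoulli matrix is a $\delta$-isometry of order $2$ with probability at most $(1-2^{-m})^{N/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose $S\in\cS$ and a unit vector $v$ with $\sum_{j\in S}|P_jv|^2=B_\cS$. For a row $i$, take $x_j=a_{ij}P_jv$ on $S$. The $i$-th measurement has inner product $|\bx|^2$ with $v$. So \eqref{eq:rip} gives $\sum_{j\in S}a_{ij}^2|P_jv|^2\le(1+\delta)m$. Sum over $i$ and use $|a_j|^2\ge(1-\delta)m$.

(2) Here $B_s=s$ and $B=N$, and this is the classical lower bound \cite[Chapter~10]{FR}.

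(3) Take an orthonormal basis indexed by the two-element subsets of $[k+1]$, and let $W_j$ be spanned by those containing $j$. Then $B=2$, and any two subspaces share a line. This proves the claim about partitions. It also shows that \eqref{eq:rip} forces $|a_j|^2\le3m/2$ and $|a_j-a_l|^2\ge m$ for $j\ne l$. Comparing volumes gives $k+1\le C^m$.

(4) Take $N/2$ orthogonal lines, each of them twice. The property fails as soon as the two columns belonging to one line are equal.
\end{proof}

Thus, for fixed $\delta$, Theorem~\ref{thm:main} is optimal for every family up to the factor $\ln(2kB)$. Neither $k$ nor $B$ can be removed from that factor. We do not know whether $\ln k$ must be multiplied by $B_\cS$, or whether a suitable matrix can be found in polynomial time.

\paragraph{Random subspaces.}
The experiments in \cite{Ayaz} use independent uniformly random $k$-dimensional subspaces. These are the ranges of $d\times k$ standard Gaussian matrices $G_j=V_j(G_j^TG_j)^{1/2}$. The two polar factors are independent, and H\"older's inequality gives $\E(G_j^TG_j)^{1/2}=\alpha I$ with $\alpha^2\ge d/3$. By Jensen's inequality, Gaussian concentration and a union bound,
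\[
\E B_s\le\frac3d\,\E\max_{|S|=s}\|G_S\|^2\le C\Big(1+\frac{sk+s\ln(eN/s)}d\Big).
\]
For $N\ge Cs$, uniform recovery by $\ell_{2,1}$ minimization requires $md\ge c\,(sk+s\ln(eN/s))$ for every family of $k$-dimensional subspaces \cite[Theorem~2.4]{ADR}, once $s\ge4$. For typical subspaces, Theorem~\ref{thm:stable} meets this necessary condition up to a factor of order $\ln(2kB)$.

\section{Appendix}

We collect the standard facts used above.

\paragraph{Convex distance \cite{Tal}.} If $F\subset\{-1,1\}^m$ is nonempty and $a$ is uniform on the cube, then $\E\exp(\operatorname{dist}(a,\operatorname{conv}F)^2/16)\le2^m/|F|$. By Jensen's inequality,
\begin{equation}\label{eq:tal}
\E\operatorname{dist}(a,\operatorname{conv}F)^2\le16\ln(2^m/|F|).
\end{equation}

\paragraph{Subgaussian tails.} For a unit vector $y$ we have $\E e^{\la y,a\ra^2/4}\le\sqrt2$. By convexity over the rows, every matrix $h$ with $m$ columns satisfies
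\begin{equation}\label{eq:subg}
\Prob(|ha|>t|h|)\le\sqrt2\,e^{-t^2/4}.
\end{equation}

\paragraph{Entropy.} Let $r$ take values in $[M]$, and let $\Sigma$ be a discrete random variable, arbitrarily dependent on $A$. The Gibbs variational inequality gives
\begin{align}
\E F(r)&\le\ln M-H(r)+\ln\Big(\frac1M\sum_{i=1}^Me^{F(i)}\Big),\label{eq:dv1}\\
\E F(\Sigma,A)&\le H(\Sigma)+\sup_\varsigma\,\ln\E e^{F(\varsigma,A)} .\label{eq:dv2}
\end{align}
Suppose that $M$ integer random variables have at most $\nu\le M/2$ nonzero entries in expectation, and expected sum of squares at most $R$. Then their joint entropy is at most
\begin{equation}\label{eq:code}
C\nu\ln\big(2+(M+R)/\nu\big).
\end{equation}
To see this, bound the entropy by the cross entropy against a product law. In each factor, give zero the probability $1-\nu/M$, and give the nonzero integers $z$ probabilities proportional to $e^{-|z|/(1+R/\nu)}$.

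\paragraph{Poisson Poincar\'e inequality \cite[Theorem~18.7]{LP}.} Let $\Phi$ be a Poisson process with intensity measure $\mu$, and let $F$ be a square-integrable function of $\Phi$ with values in a Euclidean space. Then
\begin{equation}\label{eq:poincare}
\E|F-\E F|^2\le\int\E|F(\Phi+\delta_z)-F(\Phi)|^2\,d\mu(z).
\end{equation}

\begin{thebibliography}{99}
\bibitem{Ayaz} U.~Ayaz. Sparse recovery of fusion frame structured signals. arXiv:1804.02079, 2018.
\bibitem{ADR} U.~Ayaz, S.~Dirksen and H.~Rauhut. Uniform recovery of fusion frame structured sparse signals. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016. Numbering as in arXiv:1407.7680.
\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{BL} B.~Bollob\'as and I.~Leader. Compressions and isoperimetric inequalities. \emph{J. Combin. Theory Ser. A}, 56, 1991.
\bibitem{BKR} P.~Boufounos, G.~Kutyniok and H.~Rauhut. Sparse recovery from combined fusion frame measurements. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
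\bibitem{BT} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57, 1987.
\bibitem{Br} P.~Br\"and\'en. Hyperbolic polynomials and the Kadison--Singer problem. Preprint, 2018.
\bibitem{CK} P.~G. Casazza and G.~Kutyniok. Frames of subspaces. In \emph{Wavelets, Frames and Operator Theory}, 2004.
\bibitem{CT} P.~G. Casazza and J.~C. Tremain. The Kadison--Singer problem in mathematics and engineering. \emph{Proc. Natl. Acad. Sci. USA}, 103, 2006.
\bibitem{CCF} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312, 2004.
\bibitem{CA} I.~Y. Chun and B.~Adcock. Uniform recovery from subgaussian multi-sensor measurements. arXiv:1610.05758.
\bibitem{CMP} M.~B. Cohen, C.~Musco and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.
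\bibitem{EM} Y.~C. Eldar and M.~Mishali. Robust recovery of signals from a structured union of subspaces. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GFL} Guo, Fang and Lu. Vector balancing and directional total variation. Preprint, 2026 (cited from memory).
\bibitem{KL} Karingula and Lovett. An elementary proof of the Koml\'os conjecture. Preprint, 2026 (cited from memory).
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Liu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
\bibitem{MSS} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182, 2015.
\bibitem{RS} M.~Ravichandran and N.~Srivastava. Asymptotically optimal multi-paving. \emph{Int. Math. Res. Not.}, 2021.
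\bibitem{Tal} M.~Talagrand. An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities. \emph{Proc. Amer. Math. Soc.}, 104, 1988.
\end{thebibliography}

\end{document}
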